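\documentclass[11pt,a4paper]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools, a4wide}
\usepackage{booktabs, algorithm, algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\Ip}[2]{\langle {#1}, {#2} \rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Robust $\widetilde{\mathcal{O}}(1/\sqrt{T})$ Rate for
Unprojected TD Learning with Linear Function Approximation}
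\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Temporal Difference (TD) learning with linear function approximation along a single
Markov trajectory. Lee and Orabona (2025) proved that unprojected TD(0) has iterates bounded in
mean square and converges at a ``robust'' $\widetilde{\mathcal{O}}(1/\sqrt{T})$ rate, one that
involves no curvature parameter. We prove their theorem in about a page, for the same algorithm,
under weaker conditions and with a smaller constant. The idea is to write the Markovian bias as a
sum over all past increments of the iterate and to apply mixing to each increment at its own lag.
The proof needs no mixing window, Poisson equation, martingale decomposition, or induction.
\end{abstract}

\section{Introduction}

Temporal Difference (TD) learning~\citep{sutton1988} estimates the value function of a policy from
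observed transitions. With linear function approximation, its finite-time analysis faces two
obstacles: consecutive samples are dependent, and the size of an update grows with the size of the
iterate.

Known guarantees are of two types. ``Fast'' $\widetilde{\mathcal{O}}(1/T)$ rates rely on the
curvature of the problem and degrade as it vanishes. ``Robust''
$\widetilde{\mathcal{O}}(1/\sqrt{T})$ rates, in the sense of \citet{nemirovski2009}, are free of
the curvature. \citet{bhandari2018} obtained a robust rate by projecting the iterates onto a ball,
and asked whether the projection could be dropped. \citet{lee2025} showed that it can: after a
logarithmic correction of the stepsize, the iterates stay bounded in mean square on their own.
Their proof takes four appendices, mostly spent on the bias caused by the dependence between
samples.

\paragraph{Contributions.}
We give a short, self-contained proof of the theorem of \citet{lee2025} and of the resulting rate.
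Mixing is used once, in Lemma~\ref{lem:increments}, which is proved by one conditional expectation
and one geometric series. The lemma leads to a single inequality from which both boundedness and the
rate follow. Table~\ref{table:comparison} compares the ingredients with those of earlier proofs.

The argument also lowers the threshold on the stepsize constant from $15+18\sqrt2$ to $5$. It
relaxes the condition on the horizon from $\log T\ge 2/\log^3(1/\alpha)$ to
$\log T\ge 2/(1-\alpha)$, where $\alpha$ is the mixing rate. Appendix~\ref{sec:anytime}, which the
main proof does not use, treats a stepsize that depends on neither $T$ nor $\alpha$.

\begin{table}[t]
\centering
\caption{Curvature-free proofs that unprojected TD(0) has bounded iterates.}
\label{table:comparison}
\small
\begin{tabular}{p{0.17\linewidth}p{0.15\linewidth}p{0.38\linewidth}p{0.17\linewidth}}
\toprule
Paper & Bound & Treatment of the Markovian bias & Final step\\
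\midrule
\citet{lee2025} & mean square &
martingale/bias split, mixing window, separate initial phase, double sums & induction\\[2pt]
\citet{lee2026} & high probability &
Poisson equation, martingale/remainder split, summation by parts & induction\\[2pt]
\textbf{This paper} & mean square &
one exchange of two sums & one linear inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Asymptotic convergence of linear TD is due to \citet{tsitsiklis1997}. \citet{bhandari2018} gave
finite-time bounds for projected TD under Markovian sampling, by comparing the current iterate with
the iterate one mixing time earlier. Such a mixing window also underlies the projection-free fast
rates of \citet{srikant2019} and \citet{mitra2025}, whose stability arguments need curvature. The
potential function used below comes from \citet{ollivier2018} and \citet{liu2021}.

The closest works are \citet{lee2025}, which uses a mixing window, and its sequel
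\citep{lee2026}. The sequel obtains high-probability bounds through the Poisson equation, a
classical tool of stochastic approximation~\citep{benveniste1990}. From \citet{lee2025} we take the
algorithm, the form of the statement, and the self-bounding principle: with square-summable
stepsizes, the errors add up to a small multiple of the largest second moment of the iterates.

What we change is the treatment of the bias. Expanding a function of the past into increments and
decorrelating each one separately is a known device in the limit theory of mixing sequences; see,
for example, the Lindeberg method of \citet{rio1997}. Our contribution is to observe that, for this
theorem, it replaces both the window and the Poisson equation.

\section{Notation and Assumptions}

The setting is that of \citet{lee2025}. Vector norms are Euclidean and logarithms are natural.

\subsection{Discounted Markov Decision Processes}

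A fixed policy induces a Markov chain $s_0,s_1,\dots$ on a finite set $\cS$, with kernel
$P(s'\mid s)$ and an arbitrary initial state. Rewards satisfy $|r(s,s')|\le r_\infty$, and the
discount factor is $\gamma\in[0,1)$. We write $Z_t\coloneqq(s_t,s_{t+1})$.

\begin{assumption}\label{assum:ergodic}
The kernel $P$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution. By the convergence theorem for finite chains
\citep[Theorem~4.9]{levin2017}, there are $C>0$ and $\alpha\in(0,1)$ such that
$\norm{P^m(\cdot\mid x)-\pi}_{\mathrm{TV}}\le C\alpha^m$ for all $x\in\cS$ and $m\ge0$. Like
\citet{lee2025}, we fix such a pair with $C\le2$ and $\alpha\in[1/2,1)$.\footnote{One always exists.
Total variation is at most $1$, so $(C,\alpha)$ can be replaced by $(C^p,\alpha^p)$ for any
$p\in(0,1]$.} Thus
\begin{equation}\label{eq:mixing}
\sum_{s\in\cS}\bigl|P^m(s\mid x)-\pi(s)\bigr|\le4\alpha^m
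\qquad\text{for all }x\in\cS,\ m\ge0 .
\end{equation}
We set $\tau\coloneqq1/(1-\alpha)\ge2$. For a function $h$ on $\cS\times\cS$, its stationary mean is
$\bar h\coloneqq\sum_{s,s'}\pi(s)P(s'\mid s)h(s,s')$. If $h$ is real-valued, we let
$\norm{h}_\infty\coloneqq\max_z|h(z)|$.

\subsection{TD(0) with Linear Function Approximation}

Values are approximated by $V_{\btheta}(s)\coloneqq\bphi(s)^\top\btheta$, where $\btheta\in\R^d$.

\begin{assumption}\label{assum:features}
The feature vectors $\bphi(s)$, $s\in\cS$, span $\R^d$ and satisfy $\norm{\bphi(s)}\le\phi_\infty$.
\end{assumption}

Both assumptions are in force throughout. The TD update at a transition $z=(s,s')$ is
\[
\bg(\btheta,z)\coloneqq\bigl(r(s,s')+\gamma V_{\btheta}(s')-V_{\btheta}(s)\bigr)\bphi(s).
\]
Its stationary mean $\bar\bg(\btheta)$ has a unique zero $\btheta^*$, the TD fixed
point~\citep{tsitsiklis1997}. The scale of the problem is
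\[
R\coloneqq\max\left\{\frac{r_\infty}{\phi_\infty},\norm{\btheta^*}\right\}.
\]
For $v:\cS\to\R$, the $D$-norm and the Dirichlet seminorm are given by
\[
\norm{v}_D^2\coloneqq\sum_s\pi(s)v(s)^2,\qquad
\norm{v}_{\mathrm{Dir}}^2\coloneqq\frac12\sum_{s,s'}\pi(s)P(s'\mid s)\bigl(v(s')-v(s)\bigr)^2 .
\]

\section{Unprojected Temporal Difference Learning}

\begin{algorithm}[t]
\caption{Unprojected TD(0) with the stepsize of \citet{lee2025}}
\label{alg:td}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, feature bound $\phi_\infty$, constant $c$
\STATE $\btheta_0=\bzero$
\FOR{$t=0,\dots,T-1$}
\STATE $\eta_t=\bigl(c\,\phi_\infty^2\log(T)\log(t+3)\sqrt{t+1}\bigr)^{-1}$
\STATE Observe $Z_t$ and its reward, and set $\btheta_{t+1}=\btheta_t+\eta_t\,\bg(\btheta_t,Z_t)$
\ENDFOR
\STATE \textbf{Output:} $\bar\btheta_T=\sum_{t<T}\eta_t\btheta_t\big/\sum_{t<T}\eta_t$
\end{algorithmic}
\end{algorithm}

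We measure the error of Algorithm~\ref{alg:td} by the potential
\[
f(\btheta)\coloneqq(1-\gamma)\norm{V_{\btheta}-V_{\btheta^*}}_D^2
+\gamma\norm{V_{\btheta}-V_{\btheta^*}}_{\mathrm{Dir}}^2 ,
\]
which is convex, nonnegative, and zero at $\btheta^*$. A known identity, which we reprove, ties it
to the mean update.

\begin{lemma}[{\citealp[Theorem~1]{liu2021}}]\label{lem:splitting}
Every $\btheta\in\R^d$ satisfies $\Ip{\bar\bg(\btheta)}{\btheta-\btheta^*}=-f(\btheta)$.
\end{lemma}
\begin{proof}
Let $v=V_{\btheta}-V_{\btheta^*}$, $z=(s,s')$, $a=v(s)$, and $b=v(s')$. Then
\begin{equation}\label{eq:splitting}
\Ip{\bg(\btheta,z)-\bg(\btheta^*,z)}{\btheta-\btheta^*}
=a(\gamma b-a)
=-(1-\gamma)a^2-\frac\gamma2(b-a)^2+\frac\gamma2(b^2-a^2).
\end{equation}
Take stationary means. We have $\bar\bg(\btheta^*)=\bzero$, and the last term averages to zero
because $s$ and $s'$ both have law $\pi$.
\end{proof}

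We can now state the main result.

\begin{theorem}\label{thm:stability}
Let $c>5$ and $\log T\ge2/(1-\alpha)$. Then, for all $t\le T$, the iterates of
Algorithm~\ref{alg:td} satisfy
\[
\E\norm{\btheta_t}^2\le\kappa_c^2\max\left\{\frac{r_\infty^2}{\phi_\infty^2},\norm{\btheta^*}^2\right\},
\qquad\text{where}\quad\kappa_c\coloneqq\frac{2c+7}{c-5}.
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
For $c$ and $T$ as in Theorem~\ref{thm:stability},
\[
\E\bigl[f(\bar\btheta_T)-f(\btheta^*)\bigr]
\le\frac{c\,\kappa_c^2\max\bigl\{r_\infty^2,\phi_\infty^2\norm{\btheta^*}^2\bigr\}\log(T)\log(T+2)}{2\sqrt T}.
\]
\end{corollary}

Both are proved in full in Section~\ref{sec:proof}.

\subsection{Detailed Comparison with Previous Results}

\paragraph{Comparison with the original theorem.}
\citet[Theorems~4.2 and~G.1, Corollary~4.3]{lee2025} assume $c>15+18\sqrt2$ and $\log T\ge2/L^3$,
where $L\coloneqq\log(1/\alpha)$. They obtain the two bounds above, the second up to logarithmic
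factors, with $\kappa_c$ replaced by
\[
\rho_c=\frac{c^2+18c+217+\sqrt{c^4+64c^3+32c^2-7452c-1133}}{c^2-30c-423}.
\]
Their hypotheses imply ours. Indeed, $\alpha\ge1/2$ gives $L\le1/\alpha-1\le2(1-\alpha)$ and
$L^2\le\log^22<1/2$, so $L^3\le1-\alpha$. Our conclusions imply theirs. In their range $c>40$, so the
square root exceeds $c^2$ and $\rho_c\ge(2c+18)/(c-30)>\kappa_c$. Like $\rho_c$, the constant
$\kappa_c$ depends only on $c$ and tends to $2$ as $c\to\infty$.

\paragraph{Comparison with the high-probability bounds.}
The main results of \citet{lee2026} use a stepsize that depends on the mixing time. They hold with
high probability and include a fast rate. We do not reprove them. Below, we compare our proof with
the part of their method that a bound in expectation would still need.

\section{Proof and Differences with Prior Proofs}\label{sec:proof}

Define the random functions $h_k(z)\coloneqq\Ip{\bg(\btheta_k,z)}{\btheta_k-\btheta^*}$. Each $h_k$
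is determined by $s_0,\dots,s_k$, and $\bar h_k=-f(\btheta_k)$ by Lemma~\ref{lem:splitting}.
Expanding $\norm{\btheta_{k+1}-\btheta^*}^2$ and summing over $k<t$ gives the usual identity
\begin{equation}\label{eq:energy}
\norm{\btheta_t-\btheta^*}^2+2\sum_{k<t}\eta_kf(\btheta_k)
=\norm{\btheta^*}^2+\sum_{k<t}\eta_k^2\norm{\bg(\btheta_k,Z_k)}^2
+2\sum_{k<t}\eta_k\bigl(h_k(Z_k)-\bar h_k\bigr).
\end{equation}
The last sum is the Markovian bias, and the proofs differ in how they bound it.

\paragraph{Prior work: Controlling the bias with a mixing window.}
\citet{lee2025} replace $\btheta_k$ by $\btheta_{k-u}$, for a window $u$ of order
$\log t/\log(1/\alpha)$. This creates a mixing error and a drift error, and each is estimated
separately for $k\le u$ and for $k>u$. Further lemmas bound the resulting sums and compare powers of
$u$ with $\log T$. An induction then closes the argument.

\paragraph{Prior work: Controlling the bias with the Poisson equation.}
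\citet{lee2026} solve a Poisson equation for each $h_k$ and split the bias into a martingale and a
remainder. In expectation, concentration of the martingale is unnecessary. One must still construct
the solutions, bound them and their differences, and sum the remainder by parts. That leaves boundary
terms, stepsize differences, and differences of solutions to estimate.

\paragraph{Our approach: Controlling the bias one increment at a time.}
The function $h_k$ is the sum of its past increments. The increment created at time $j$ is evaluated
at $Z_k$ after the chain has mixed for $k-j$ more steps. Its total contribution over all $k\ge j$ is
therefore bounded by a geometric series. This has nothing to do with TD, so we state it for general
functions.

\begin{lemma}\label{lem:increments}
Let $q_0,q_1,\dots$ be random real functions on $\cS\times\cS$, with $q_k$ determined by
$s_0,\dots,s_k$, and let $q_{-1}\coloneqq0$. For deterministic $\eta_0\ge\eta_1\ge\dots\ge0$ and
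every $t$,
\[
\sum_{k=0}^{t-1}\eta_k\,\E\bigl[q_k(Z_k)-\bar q_k\bigr]
\le4\tau\sum_{j=0}^{t-1}\eta_j\,\E\norm{q_j-q_{j-1}}_\infty .
\]
\end{lemma}
\begin{proof}
Let $\Delta_j\coloneqq q_j-q_{j-1}$, which is a fixed function given $s_0,\dots,s_j$. For $k\ge j$,
the Markov property and \eqref{eq:mixing} give
\begin{align*}
\E\bigl[\Delta_j(Z_k)-\bar\Delta_j\,\big|\,s_0,\dots,s_j\bigr]
&=\sum_{s,s'}\bigl(P^{k-j}(s\mid s_j)-\pi(s)\bigr)P(s'\mid s)\,\Delta_j(s,s')\\
&\le4\alpha^{k-j}\norm{\Delta_j}_\infty .
\end{align*}
Since $q_k=\sum_{j=0}^k\Delta_j$, the left side of the claim is at most
$4\sum_{j=0}^{t-1}\E\norm{\Delta_j}_\infty\sum_{k=j}^{t-1}\eta_k\alpha^{k-j}$. The inner sum is at
most $\tau\eta_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
We may assume $\phi_\infty=1$. Indeed, passing from $(\bphi,\btheta,\eta_k)$ to
$(\bphi/\phi_\infty,\phi_\infty\btheta,\phi_\infty^2\eta_k)$ preserves the recursion and the values
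of $f$, and multiplies $R$ by $\phi_\infty$. Set
\[
N_k\coloneqq R+\norm{\btheta_k},\qquad
M\coloneqq\max_{k\le T}\sqrt{\E N_k^2},\qquad
H\coloneqq\sum_{k<T}\eta_k^2 .
\]
Here $M$ is finite, because each $\btheta_k$ takes finitely many values.

\emph{Step 1: the increments are small.}
For every $z$, the map $\bg(\cdot,z)$ is $2$-Lipschitz and $\norm{\bg(\bzero,z)}\le R$. Hence
$\norm{h_0}_\infty\le R^2$, and
\begin{equation}\label{eq:sizes}
\norm{\btheta_k-\btheta^*}\le N_k,\qquad
\norm{\bg(\btheta_k,z)}\le2N_k,\qquad
\norm{\btheta_{k+1}-\btheta_k}\le2\eta_kN_k .
\end{equation}
Moreover,
\[
h_{k+1}(z)-h_k(z)=\Ip{\bg(\btheta_{k+1},z)}{\btheta_{k+1}-\btheta_k}
+\Ip{\bg(\btheta_{k+1},z)-\bg(\btheta_k,z)}{\btheta_k-\btheta^*}.
\]
So, for $k<T$, \eqref{eq:sizes} and the Cauchy--Schwarz inequality yield
\[
\E\norm{h_{k+1}-h_k}_\infty\le4\eta_k\,\E\bigl[N_k(N_{k+1}+N_k)\bigr]\le8\eta_kM^2 .
\]

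\emph{Step 2: one inequality.}
Take expectations in \eqref{eq:energy}. The first sum on the right contributes at most $4HM^2$. By
Lemma~\ref{lem:increments} with $q_k=h_k$, Step~1, and $\eta_{k+1}\le\eta_k$, the last term
contributes at most $8\tau(\eta_0R^2+8HM^2)$. Since $4\le2\tau$, for all $t\le T$,
\begin{equation}\label{eq:master}
\E\norm{\btheta_t-\btheta^*}^2+2\sum_{k<t}\eta_k\,\E f(\btheta_k)
\le(1+8\tau\eta_0)R^2+66\,\tau HM^2 .
\end{equation}
So far we have used only that the stepsizes are deterministic, positive, and nonincreasing.

\emph{Step 3: solving it.}
Keeping two terms and comparing the rest with an integral,
\begin{equation}\label{eq:series}
\sum_{k\ge0}\frac1{(k+1)\log^2(k+3)}
\le1+\frac12+\int_2^\infty\frac{\mathrm dx}{x\log^2x}=\frac32+\frac1{\log2}<3 .
\end{equation}
As $\log T\ge2\tau\ge4$, we get $\tau\eta_0\le1/(2c)$ and
$\tau H\le3\tau/(c^2\log^2T)\le3/(8c^2)$. The right side of \eqref{eq:master} is thus at most
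\[
\Bigl(1+\frac4c\Bigr)R^2+\frac{25}{c^2}M^2\le B^2,
\qquad\text{where}\quad B\coloneqq\Bigl(1+\frac2c\Bigr)R+\frac5cM .
\]
Since $f\ge0$, it follows that $\E\norm{\btheta_t-\btheta^*}^2\le B^2$ for all $t\le T$. The triangle
inequality in $L^2$ now gives $\sqrt{\E\|\btheta_t\|^2}\le R+B$ and $M\le2R+B$. Inserting the latter
into the definition of $B$ yields $cB\le(c+12)R+5B$. Therefore
\[
\sqrt{\E\|\btheta_t\|^2}\le R+B\le R+\frac{c+12}{c-5}R=\kappa_cR. \qedhere
\]
\end{proof}

\paragraph{Convergence result.}
The rate comes from the other term on the left of \eqref{eq:master}.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Keep $\phi_\infty=1$. By \eqref{eq:master} with $t=T$ and Step~3,
$2\sum_{k<T}\eta_k\E f(\btheta_k)\le B^2\le\kappa_c^2R^2$. Since $f$ is convex and
$\sum_{k<T}\eta_k\ge T\eta_{T-1}$,
\[
\E f(\bar\btheta_T)\le\frac{\kappa_c^2R^2}{2T\eta_{T-1}}
=\frac{c\,\kappa_c^2R^2\log(T)\log(T+2)}{2\sqrt T}.
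\]
Undoing the normalization replaces $R$ by $\phi_\infty R$.
\end{proof}

\section{Conclusion}

The expected Markovian bias of TD(0) is at most $4\tau$ times the stepsize-weighted path length of
the functions $h_k$. With square-summable stepsizes, this path length is a small multiple of the
largest second moment. These two facts give the theorem of \citet{lee2025} and its robust rate. Our
argument controls expectations only, and we leave open whether the high-probability bounds of
\citet{lee2026} have an equally short proof.

\appendix

\section{Removing the Dependency of the Stepsize on $T$}\label{sec:anytime}

The factor $\log T$ in the stepsize serves to offset $\tau$ in \eqref{eq:master}. Here we drop this
factor, together with the condition on $T$, and pay a polynomial in $\tau$ in the bounds. For
comparison, \citet{lee2026} report constants doubly exponential in the mixing time when the stepsize
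does not use it, although their guarantee holds with high probability.

The extra observation is that the last term of \eqref{eq:splitting} nearly telescopes along any
trajectory. Mixing is then needed only for a term that is linear in the iterate. Pathwise analyses of
TD methods go back at least to \citet{schapire1996}.

\begin{proposition}
Run Algorithm~\ref{alg:td} with $\eta_t=\bigl(c\,\phi_\infty^2\log(t+3)\sqrt{t+1}\bigr)^{-1}$ and
$c\ge12$. Then, for all $T\ge1$,
\[
\E\norm{\btheta_T}^2\le(34\,\tau R)^2
\qquad\text{and}\qquad
\E f(\bar\btheta_T)=\mathcal{O}\left(\frac{c\,\tau^3\phi_\infty^2R^2\log(T+2)}{\sqrt T}\right),
\]
where $\mathcal{O}$ hides an absolute constant.
\end{proposition}
\begin{proof}
Normalize $\phi_\infty=1$ and keep the notation of Section~\ref{sec:proof}. Note that $R\le M$. By
\eqref{eq:series}, $\eta_0+8H\le1/c+24/c^2\le1/4$. Let
\[
q_k(z)\coloneqq\Ip{\bg(\btheta^*,z)}{\btheta_k-\btheta^*},\qquad
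v_k\coloneqq V_{\btheta_k}-V_{\btheta^*},\qquad
w_k\coloneqq\gamma\,\E\bigl[v_k(s_k)^2\bigr]\in[0,M^2].
\]
By \eqref{eq:splitting},
$2h_k(Z_k)\le2q_k(Z_k)+\gamma v_k(s_{k+1})^2-\gamma v_k(s_k)^2$. By \eqref{eq:sizes},
$|v_k(s)^2-v_{k+1}(s)^2|\le2\eta_kN_k(N_k+N_{k+1})$ for every $s$. Hence
\[
2\,\E h_k(Z_k)\le2\,\E q_k(Z_k)+w_{k+1}-w_k+4\eta_kM^2 .
\]
For $1\le t\le T$, the monotonicity of the stepsizes gives
\[
\sum_{k<t}\eta_k(w_{k+1}-w_k)
\le\eta_{t-1}w_t+\sum_{k=1}^{t-1}(\eta_{k-1}-\eta_k)w_k\le\eta_0M^2 .
\]
Next, $\bar q_k=0$ and $\norm{\bg(\btheta^*,z)}\le3R$. Thus $\norm{q_0}_\infty\le3RM$ and
$\E\norm{q_{k+1}-q_k}_\infty\le6\eta_kRM$, and Lemma~\ref{lem:increments} gives
\[
2\sum_{k<t}\eta_k\,\E q_k(Z_k)\le24\tau(\eta_0+2H)RM\le6\tau RM .
\]
Combining these bounds with \eqref{eq:energy}, where the terms in $f$ and $\bar h_k$ cancel,
\[
\E\norm{\btheta_t-\btheta^*}^2
\le R^2+4HM^2+2\sum_{k<t}\eta_k\,\E h_k(Z_k)
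\le R^2+\frac{M^2}4+6\tau RM .
\]
This also holds for $t=0$. Since $N_t^2\le8R^2+2\norm{\btheta_t-\btheta^*}^2$, maximizing over
$t\le T$ gives $M^2\le10R^2+M^2/2+12\tau RM$. So $M^2\le(20+24\tau)RM$, and $M\le34\tau R$. This
proves the first claim. The right side of \eqref{eq:master} is now $\mathcal{O}(\tau^3R^2)$, and the
second claim follows as in the proof of Corollary~\ref{cor:rate}.
\end{proof}

\end{document}
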